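\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\mm}{\mathsf m}
\newcommand{\cE}{\mathcal E}

\title{COPT and Effective Resistance:\\ Sharp Bounds for Graph Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a sharp quantitative form of the theorem of Dong and Sawin that coordinated optimal transport (COPT) is a metric on graphs. We compare the COPT distance $\Delta$ with Sturm's transport distance $D$ between effective resistance metrics. For connected graphs of bounded mean resistance, the smaller of which has $M$ vertices, we show that $D^2\lesssim\Delta^2\lesssim D\log(2M)$. We find the optimal constant in the first inequality. The logarithm in the second is attained by unweighted trees, whereas general point clouds can lose a factor $\sqrt M$. The size $M$ may be replaced by any $k$, at the price of a tail sum of inverse Laplacian eigenvalues. These tail sums also bound the error of an optimal vertex-weighted sketch from above and below.
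\end{abstract}

\section{Introduction}

We determine what it means for two graphs to be close in the coordinated optimal transport distance. This distance, introduced by Dong and Sawin \cite{DS}, transports the vertices and the Gaussian signals of two graphs at the same time. Their main theoretical result \cite[Lemma 3.2]{DS} is that it is a metric on isomorphism classes. That result describes the pairs at distance zero, but gives no estimate for any other pair. We show that two graphs are close in COPT precisely when their effective resistance metrics are close, up to a square root and a logarithm, neither of which can be removed.

Optimal transport has been used to compare graphs in two ways. One line of work, starting with \cite{GOT} and including \cite{DS,HM,NLMN}, represents a graph by a Gaussian built from its Laplacian. The other, following \cite{Sturm,Memoli11}, represents it by a metric measure space. The first is usually described as spectral and the second as metric. For Euclidean point clouds, \cite{Memoli08,SRD} compare the corresponding two kinds of distance, with constants depending on the dimension or the number of points. A graph on $N$ vertices gives a cloud of dimension $N-1$, and for general clouds of this kind a polynomial loss is unavoidable. Graphs do exponentially better because of the maximum principle. A fuller comparison with the literature is in \S\ref{s-prior}.

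The \textbf{main contributions} are 1) two-sided bounds between COPT and Sturm's distance, for arbitrary sizes, edge weights and vertex masses, with examples showing that they are sharp; 2) a coupling of two graph signals that is accurate at all pairs of vertices simultaneously; 3) spectral bounds on the optimal sketching error, with constants independent of the graph.

In \S\ref{s-dist} we recall the two distances. In \S\ref{s-main} we state the main theorem and its consequences. In \S\ref{s-sketch} we treat sketching and earlier work, and in \S\ref{s-ex} we give the extremal examples. Complete proofs follow the references.

\section{Graph distances based on resistances and on signals}\label{s-dist}

We begin with \textbf{notation}. A \emph{graph} $X$ is finite, undirected and connected. It has positive edge conductances $c_e$ and positive vertex masses $m_X(x)$ summing to $1$. Isomorphisms preserve both. The setting of \cite{DS} is that of uniform masses. The graphs $X$ and $Y$ have $N$ and $M$ vertices, and a \emph{plan} is a probability measure $P$ on $X\times Y$ with marginals $m_X$ and $m_Y$.

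Let $L_X$ be the Laplacian, $L_X^\dagger$ its pseudoinverse, and $\mm=\operatorname{diag}(m_X)$. Let $\sigma_1(X)\ge\dots\ge\sigma_{N-1}(X)$ be the reciprocals of the nonzero eigenvalues of $\mm^{-1}L_X$, and put $\sigma_i(X)=0$ for $i\ge N$. The \emph{spectral tails} are
\[ \tau_k(X)=\sum_{i\ge k}\sigma_i(X). \]
For uniform masses, $\tau_k=\frac1N\sum_{i\ge k}\lambda_i^{-1}$, where $\lambda_1\le\dots\le\lambda_{N-1}$ are the nonzero eigenvalues of $L_X$.

\medskip\noindent{\bf Effective resistance.} Put $R_X(x,x')=(e_x-e_{x'})^TL_X^\dagger(e_x-e_{x'})$. Then
\begin{equation}\label{e-energy}
a^TL_X^\dagger b=-\tfrac12a^TR_Xb\qquad\text{whenever }\one^Ta=\one^Tb=0.
\end{equation}
We use the following standard facts \cite{KR,DB}. The function $R_X$ is a metric, and it determines $L_X$. Attaching a leaf by an edge of conductance $1/h$ leaves the old resistances unchanged, and the leaf is $h$ farther than its neighbor from each old vertex. For nonempty $S\subseteq X$, the Schur complement of $L_X$ onto $S$ is the Laplacian of a connected graph $X|_S$, the \emph{Kron reduction}, whose resistance metric is the restriction of $R_X$.

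A \emph{realization} of $X$ is a map $\phi:X\to\ell^2$ with $\|\phi(x)-\phi(x')\|^2=R_X(x,x')$. One example is $x\mapsto(L_X^\dagger)^{1/2}e_x$. Any two realizations differ by a surjective isometry of $\ell^2$, so every realization of $X|_S$ extends to one of $X$. We call $\phi$ \emph{centered} if $\sum_xm_X(x)\phi(x)=0$.

\medskip\noindent{\bf Sturm's distance.} Call a metric $d$ on $X\sqcup Y$ \emph{admissible} if it extends $R_X$ and $R_Y$. The $L^1$ transport distance of Sturm is
\[ D(X,Y)=\inf_{d\text{ admissible}}\ \min_P\ \sum_{x,y}P(x,y)\,d(x,y). \]
It is a metric on finite metric measure spaces with full support, up to mass-preserving isometry \cite{Sturm,Sturm2}. Hence it is a metric on isomorphism classes of graphs.

\medskip\noindent{\bf Coordinated optimal transport.} With plans normalized to have total mass $1$, the formula of \cite[Lemma 3.1]{DS} for the squared COPT distance reads
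\begin{equation}\label{e-DS}
\min_P\Big\{\tfrac1N\tr L_X^\dagger+\tfrac1M\tr L_Y^\dagger-2\tr\Big(\big((L_Y^\dagger)^{1/2}P^TL_X^\dagger P(L_Y^\dagger)^{1/2}\big)^{1/2}\Big)\Big\}.
\end{equation}
We work with the following form, which makes sense for all masses:
\begin{equation}\label{e-copt}
\Delta(X,Y)^2=\inf_{P,\phi,\psi}\ \sum_{x,y}P(x,y)\,\|\phi(x)-\psi(y)\|^2 .
\end{equation}
Here $\phi$ and $\psi$ are realizations of $X$ and $Y$. If $\ell^2$ is viewed as a space of Gaussian random variables, the pair $(\phi,\psi)$ is a coupling of the two graph signals.

\section{A quantitative metric theorem}\label{s-main}

\subsection{Bounds for COPT}

This section contains statements and proof summaries; the details are in \S\ref{s-proofs}. The first lemma collects known facts in the form we need.

\begin{lemma}\label{l-basic}
For uniform masses, \eqref{e-DS} and \eqref{e-copt} agree. For all masses, $\Delta$ is symmetric, satisfies the triangle inequality, and
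\begin{equation}\label{e-spec}
\Delta(X,Y)^2\ge\sum_i\Big(\sqrt{\sigma_i(X)}-\sqrt{\sigma_i(Y)}\Big)^2 .
\end{equation}
Moreover $\tau_1(X)=\frac12\sum_{x,x'}m_X(x)m_X(x')R_X(x,x')$.
\end{lemma}

\begin{proof}[Proof summary]
Optimizing the relative position of two realizations produces the last trace in \eqref{e-DS}. The $\sigma_i$ are the covariance eigenvalues of a realization, so \eqref{e-spec} is a perturbation bound for singular values.
\end{proof}

\begin{theo}[Main theorem]\label{t-main}
For all graphs $X,Y$ and every integer $k\ge1$,
\begin{align}
D(X,Y)&\le2\Big(\sqrt{\tau_1(X)}+\sqrt{\tau_1(Y)}\Big)\,\Delta(X,Y),\label{e-low}\\
\Delta(X,Y)^2&\le1500\,\ln\big(2\min(N,M)\big)\,D(X,Y),\label{e-up}\\
\Delta(X,Y)^2&\le10^4\ln(2k)\,D(X,Y)+48\,\tau_k(X).\label{e-tail}
\end{align}
The constant $2$ in \eqref{e-low} is optimal. The logarithms in \eqref{e-up} and \eqref{e-tail} cannot be replaced by functions of smaller order, even for unweighted trees with uniform masses.
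\end{theo}

By \eqref{e-low}, $\Delta(X,Y)=0$ forces $X\cong Y$. This recovers the metric theorem of \cite{DS} for connected graphs. The constants in \eqref{e-up} and \eqref{e-tail} have not been optimized.

\begin{proof}[Proof summary]
For \eqref{e-low}, we build an admissible metric from a pair of realizations. Inequality \eqref{e-up} follows by averaging Theorem \ref{t-point} below. For \eqref{e-tail}, we divide $X$ into fewer than $2k$ clusters using a random forest (Lemma \ref{l-forest}), and apply Theorem \ref{t-point} to one sample from each cluster. Sharpness is shown in \S\ref{s-ex}.
\end{proof}

The central step involves neither masses nor plans.

\begin{theo}\label{t-point}
For every admissible metric $d$ on $X\sqcup Y$ there are realizations $\phi$ of $X$ and $\psi$ of $Y$ with
\[ \|\phi(x)-\psi(y)\|^2\le1500\,\ln(2M)\,d(x,y)\qquad\text{for all }x\in X,\ y\in Y . \]
\end{theo}

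\begin{proof}[Proof summary]
We represent a vertex by the function sending $t$ to the corresponding column of $(I+tL)^{-1}$, where $L$ is a grounded Laplacian. By the maximum principle these columns are subprobability vectors. An error $\varepsilon$ in the resistances therefore costs only $O(\varepsilon)$ on each dyadic range of $t$, and only $O(\log M)$ ranges matter. Since $d$ varies from vertex to vertex, we add the vertices of $Y$ in order of their distance from $X$. Harmonic extension ensures that earlier errors are not amplified.
\end{proof}

\subsection{Spectral information is metric information}

In \cite[\S3.2]{DS}, COPT is contrasted with Gromov--Wasserstein distances: the former responds to the number of paths between two clusters, and the latter to the shortest one. Theorem \ref{t-main} shows that most of this difference comes from the choice of metric on the vertices. On trees, resistance is path length, so the theorem applies to shortest paths directly.

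For instance, \eqref{e-spec} and \eqref{e-up} show that $D$ controls the whole spectrum at once:
\[ \sum_i\Big(\sqrt{\sigma_i(X)}-\sqrt{\sigma_i(Y)}\Big)^2\le1500\,\ln\big(2\min(N,M)\big)\,D(X,Y). \]
If the tails $\tau_k(X)$ decay like a power of $k$, then \eqref{e-tail} gives $\Delta^2=O(D\log(1/D))$ as $D\to0$, regardless of the sizes of the graphs. With no assumption on the tails, we still obtain the same theory of graph limits.

\begin{coro}\label{c-cauchy}
The metrics $\Delta$ and $D$ have the same Cauchy sequences. Hence they define the same topology and the same completion.
\end{coro}

\section{Error bounds for graph sketching}\label{s-sketch}

{\bf Motivation.} A COPT sketch of $X$ is a weighted graph $Y$ on few vertices that makes $\Delta(X,Y)$ small. In \cite{DS}, sketches are found by gradient descent, without a bound on the error. By \eqref{e-spec}, a sketch on $M$ vertices has squared error at least $\tau_M(X)$, which is the error of the best approximation of a realization by an affine subspace of dimension $M-1$. A set of $M$ points is usually a much worse approximation than such a subspace. For graphs it is nearly as good.

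\medskip\noindent{\bf Method.} A \emph{rooted spanning forest} $F$ of $X$ has one marked root in each tree. Let $|F|$ be the number of roots and $\rho_F(x)$ the root of the tree containing $x$. Define
\[ w(F)=\prod_{e\in F}c_e\prod_{r\text{ root}}m_X(r),\qquad W(F)=\sum_xm_X(x)R_X(x,\rho_F(x)). \]
The sketch associated with $F$ is the Kron reduction to the roots, each root receiving the mass of its tree.

\begin{lemma}\label{l-forest}
Let $1\le k\le n\le N$. Choose $F$ among the forests with $n$ roots, with probability proportional to $w(F)$. If $s_j$ is the $j$th elementary symmetric polynomial in the $\sigma_i(X)$, then
\[ \mathbb E\,W(F)=\frac{2n\,s_n}{s_{n-1}}\le\frac{2n}{n-k+1}\,\tau_k(X). \]
In particular, for every $k\ge1$ some forest has $|F|\le2k-1$ and $W(F)\le4\tau_k(X)$.
\end{lemma}

\begin{theo}\label{t-sketch}
Let $1\le k\le M$. If the masses of the sketch may be chosen freely, then
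\[ \tau_M(X)\le\inf_{|Y|\le M}\Delta(X,Y)^2\le\frac{2M}{M-k+1}\,\tau_k(X). \]
In particular, this infimum is at most $4\tau_{\lfloor M/2\rfloor+1}(X)$. Over sketches with $M$ vertices of equal mass, as in \cite{DS}, the infimum is at most $4\tau_k(X)+\frac{2k}M\max R_X$.
\end{theo}

\begin{proof}[Proof summary]
The matrix-forest theorem expresses the generating function of $W(F)$ as a trace, and comparing coefficients gives the lemma. The sketch associated with $F$ has squared error at most $W(F)$. Equal masses are obtained by rounding, and we do not claim that the resulting extra term is optimal.
\end{proof}

\subsection{Connections to earlier work}\label{s-prior}

The closest results are comparisons for point clouds. \cite{Memoli08} compares Wasserstein distance modulo rigid motions with intrinsic transport distances, in a Euclidean space of fixed dimension. For two clouds of $N$ points in the unit ball, \cite{SRD} bounds the squared Procrustes matching distance by $4N+2$ times the least total distortion of a bijection, and shows that the square is needed. Our \eqref{e-low} is a version, for squared distances, of the easier direction of such comparisons. By \S\ref{s-cloud}, no result valid for all point clouds can give \eqref{e-up}.

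Formula \eqref{e-copt} is a Procrustes--Wasserstein distance, whose metric property is proved in \cite{ACVV}. Its equivalence with \eqref{e-DS} rests on the Procrustes description of the Bures--Wasserstein distance \cite{BJL}, which \cite{NLMN} uses for graphs of equal size. For two graphs on one vertex set, \cite{HM} proves \eqref{e-spec}, together with upper bounds in terms of eigenvalues and the alignment of eigenbases. That closeness of resistance metrics implies closeness of random walks is shown in \cite{Croydon}, with rates for semigroups in \cite{Oishi}.

Several of our tools are borrowed. The coupling in Lemma \ref{l-matrix} is a Gaussian instance of the idea of driving two martingale embeddings with the same noise \cite{EMZ}. Lemma \ref{l-ext} uses the usual Markov decomposition of the Gaussian free field. The forests in Lemma \ref{l-forest} were proposed as a source of well-distributed vertices in \cite{AG}, which computes mean hitting times of the roots. Our formula parallels the one for volume sampling \cite{DRVW}, and the bound on $s_n/s_{n-1}$ is from \cite{GS}. Those two papers measure the distance to the span of the chosen points, while we need the distance to the points themselves.

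\section{Examples}\label{s-ex}

\subsection{Single edges}

Let $X$ and $Y$ be single edges of resistances $r\ne r'$, with uniform masses. Then $\tau_1(X)=r/4$ and $\tau_1(Y)=r'/4$. Centered collinear realizations give $\Delta\le|\sqrt r-\sqrt{r'}|/2$, so the right side of \eqref{e-low} is at most $|r-r'|/2$. For every admissible metric, each of the two bijections costs at least $|r-r'|/2$, by the triangle inequality. Every plan is a mixture of these two, so equality holds in \eqref{e-low}.

\subsection{Trees}

\begin{lemma}\label{l-trees}
For each $n\ge1$ there are unweighted trees $X,Y$ with uniform masses, each having between $4^n$ and $3\cdot4^n$ vertices and $\tau_1\le2n$, such that
\[ D(X,Y)\le9\qquad\text{and}\qquad\Delta(X,Y)\ge\sqrt{n/40}-4 . \]
\end{lemma}

\begin{proof}[Proof summary]
One tree branches in two at every level, and the other branches in four at every second level. Distances change by a bounded amount, but $n$ groups of eigenvalues change by a factor $3/2$.
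\end{proof}

This proves that the logarithm is needed in \eqref{e-up} and, taking $k=N$, in \eqref{e-tail}. After multiplying all conductances by $2n$ we have $\tau_1\le1$ and $D\to0$, while $\liminf\Delta>0$. So, despite Corollary \ref{c-cauchy}, the two metrics are not uniformly equivalent, even on bounded sets.

\subsection{Point clouds that are not graphs}\label{s-cloud}

The definitions of $\Delta$ and $D$, inequality \eqref{e-spec} (with covariance eigenvalues), and Lemma \ref{l-glue}(a) apply to any point clouds whose squared distances form metrics. Let $N\ge64$ be a power of $2$, and let $H$ be Sylvester's Hadamard matrix of order $N$. It is symmetric, with $H^2=NI$ and $\tr H=0$. Consider the uniform clouds with Gram matrices $I$ and $I+H/\sqrt N$.

Their nonzero squared distances are $2$ and within $4/\sqrt N$ of $2$, respectively. So both are metrics, and $D\le2/\sqrt N$. The first covariance has eigenvalue $1/N$ with multiplicity $N-1$, and the second has rank at most $N/2$. Therefore $\Delta^2\ge\frac12-\frac1N\ge\frac15\sqrt N\,D$.

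\section*{Supplement Outline}

We prove the basic lemmas first, then Theorem \ref{t-point}, then the sketching results. These are combined to prove Theorem \ref{t-main} and its corollary. The computation for trees comes last.

\section{Full proofs}\label{s-proofs}

\subsection{Basic lemmas}

\begin{proof}[Proof of Lemma \ref{l-basic}]
Centering both realizations subtracts from $\phi(x)-\psi(y)$ its mean under $P$, which cannot increase the cost. So centered realizations suffice in \eqref{e-copt}.

For uniform masses, these have the form $\phi(x)=J(L_X^\dagger)^{1/2}e_x$ and $\psi(y)=J'(L_Y^\dagger)^{1/2}e_y$, with linear isometric embeddings $J,J'$ into $\ell^2$. The cost is
\[ \tfrac1N\tr L_X^\dagger+\tfrac1M\tr L_Y^\dagger-2\big\langle J^*J',\,(L_X^\dagger)^{1/2}P(L_Y^\dagger)^{1/2}\big\rangle_F . \]
The matrix $J^*J'$ ranges over all contractions. So the largest value of the inner product is the sum of the singular values of its second argument, which gives \eqref{e-DS}.

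Symmetry is clear. For the triangle inequality, apply an isometry to make the two realizations of the middle graph coincide, glue the two plans along their common marginal, and use Minkowski's inequality.

Write $m=m_X$ and $C=I-m\one^T$, whose columns are $e_x-m$. By \eqref{e-energy}, a centered realization has Gram matrix $G=C^TL_X^\dagger C$. We have $Gm=0$ and $L_XG=L_XL_X^\dagger C=C$. Hence $K=G\mm$ satisfies
\begin{equation}\label{e-K}
K\one=0,\qquad m^TK=0,\qquad(\mm^{-1}L_X)K=I-\one m^T .
\end{equation}
Thus $K$ kills constants and inverts $\mm^{-1}L_X$ on functions of mean zero. Its nonzero eigenvalues are the $\sigma_i(X)$, and they are also those of $\sum_xm(x)\phi(x)\phi(x)^T$. In particular,
\begin{equation}\label{e-var}
\tau_1(X)=\sum_xm(x)\|\phi(x)\|^2=\tfrac12\sum_{x,x'}m(x)m(x')R_X(x,x').
\end{equation}

Finally, form the two matrices with rows $\sqrt{P(x,y)}\,\phi(x)$ and $\sqrt{P(x,y)}\,\psi(y)$, indexed by $(x,y)$. Their singular values are $\sqrt{\sigma_i(X)}$ and $\sqrt{\sigma_i(Y)}$, and their squared Frobenius distance is the cost. By Mirsky's inequality \cite{Mirsky}, the Frobenius distance is at least the Euclidean distance between the ordered lists of singular values. This is \eqref{e-spec}.
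\end{proof}

\begin{lemma}\label{l-glue}
(a) Suppose the plan $P$ is supported on $\Gamma\subseteq X\times Y$, and $h:\Gamma\to[0,\infty)$ satisfies
\[ |R_X(x,x')-R_Y(y,y')|\le h(x,y)+h(x',y')\qquad\text{for all }(x,y),(x',y')\in\Gamma. \]
Then $D(X,Y)\le\sum P\,h$.

(b) If $X$ and $Y$ are Kron reductions of one graph $Z$, with any masses, then $D(X,Y)$ and $\Delta(X,Y)^2$ are both at most $\sum P\,R_Z$, for every plan $P$.
\end{lemma}

\begin{proof}
(a) For $\eta>0$ put
\[ d(x,y)=\eta+\min_{(x',y')\in\Gamma}\{R_X(x,x')+h(x',y')+R_Y(y',y)\}. \]
Clearly $d(x_1,y)\le R_X(x_1,x_2)+d(x_2,y)$. If $(x_i',y_i')$ attains the minimum for $d(x_i,y)$, then
\[ R_X(x_1,x_2)\le R_Y(y_1',y_2')+\sum_{i=1}^2\big(R_X(x_i,x_i')+h(x_i',y_i')\big)\le d(x_1,y)+d(x_2,y). \]
The same inequalities hold with $X$ and $Y$ exchanged, so $d$ is admissible. On $\Gamma$ we have $d\le h+\eta$. Let $\eta\to0$.

(b) For $D$, take $h=R_Z$ in (a). For $\Delta$, restrict a single realization of $Z$ to $X$ and to $Y$.
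\end{proof}

\subsection{Coupling the signals}

Call a symmetric positive definite matrix a \emph{Green matrix} if its inverse has nonpositive off-diagonal entries and nonnegative row sums. We use the classical fact that a symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

\begin{lemma}\label{l-matrix}
Let $A,B$ be $n\times n$ Green matrices with $|A_{xz}-B_{xz}|\le\eta$ for all $x,z$, where $\eta>0$. There are families $(a_x)$ and $(b_x)$ in one Hilbert space, with Gram matrices $A$ and $B$, such that
\[ \|a_x-b_x\|^2\le(6+4\ln n)\,\eta\qquad\text{for every }x. \]
\end{lemma}

\begin{proof}
In $L^2((0,\infty);\mathbb R^n)$ put
\[ a_x(t)=A(A+tI)^{-1}e_x=(I+tA^{-1})^{-1}e_x, \]
and define $b_x$ from $B$ in the same way. Since $\int_0^\infty\alpha^2(\alpha+t)^{-2}dt=\alpha$ for $\alpha>0$, the Gram matrices are $A$ and $B$.

The matrix $(I+tA^{-1})^{-1}$ is symmetric and entrywise nonnegative. Applying it to the inequality $\one\le(I+tA^{-1})\one$ shows that its row sums are at most $1$. So $p=a_x(t)$ and $q=b_x(t)$ are nonnegative vectors with sums at most $1$.

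Let $v=p-q$. From $(A+tI)p=Ae_x$ and $(B+tI)q=Be_x$ we get
\[ (A+tI)v=(A-B)(e_x-q). \]
Each entry on the right has absolute value at most $2\eta$. Taking the inner product with $v$ gives $t\|v\|_2^2\le2\eta\|v\|_1$. Now $\|v\|_1\le\min(2,\sqrt n\|v\|_2)$, and also $\|v\|_2^2\le\|p\|_2^2+\|q\|_2^2\le2$. Therefore
\[ \|v\|_2^2\le\min\Big(2,\ \frac{4\eta}t,\ \frac{4n\eta^2}{t^2}\Big). \]
Integrating these three bounds over $(0,\eta)$, $(\eta,n\eta)$ and $(n\eta,\infty)$ respectively gives $2\eta+4\eta\ln n+4\eta$.
\end{proof}

\begin{lemma}\label{l-ext}
Let $Z,Z'$ be graphs on the same set $V$ of at most $M$ vertices, with $|R_Z-R_{Z'}|\le\varepsilon$ everywhere, where $\varepsilon>0$. Let $\emptyset\ne S\subseteq V$, and let $\phi,\psi$ be realizations of $Z|_S,Z'|_S$ with $\|\phi-\psi\|\le\delta$ on $S$. Then they extend to realizations of $Z,Z'$ with
\[ \|\phi-\psi\|\le\delta+\sqrt{\gamma\varepsilon}\quad\text{on }V,\qquad\text{where }\gamma=14+8\ln M . \]
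\end{lemma}

\begin{proof}
We may assume that $U=V\setminus S$ is nonempty. Let $L$ be the Laplacian of $Z$, and write $\cE(a,b)=a^TL^\dagger b$ for vectors of sum zero. Primes denote the same objects for $Z'$. By \eqref{e-energy},
\begin{equation}\label{e-close}
|\cE(a,b)-\cE'(a,b)|\le2\varepsilon\qquad\text{if }\|a\|_1,\|b\|_1\le2 .
\end{equation}

\emph{Harmonic measure.} Both $A=(L_{UU})^{-1}$ and $A'=(L'_{UU})^{-1}$ are Green matrices. For $x\in U$ let $\pi_x=-L_{SU}Ae_x$. It is nonnegative, and its sum is $1$ because $-\one^TL_{SU}=\one^TL_{UU}$. Regard it as a vector on $V$ supported on $S$, and put $r_x=e_x-\pi_x$. If $g_x$ is $Ae_x$ extended by zero on $S$, then $Lg_x=r_x$. Hence, for every $b$ of sum zero,
\begin{equation}\label{e-rep}
\cE(r_x,b)=g_x^Tb=\sum_{z\in U}A_{xz}b_z,\qquad\text{and likewise}\qquad\cE'(r'_x,b)=\sum_{z\in U}A'_{xz}b_z .
\end{equation}

\emph{Two estimates.} By \eqref{e-rep}, $A_{xz}=\cE(r_x,r_z')$ and $A'_{xz}=\cE'(r_x,r_z')$. So \eqref{e-close} gives
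\begin{equation}\label{e-green}
|A_{xz}-A'_{xz}|\le2\varepsilon .
\end{equation}
Next let $v_x=\pi_x-\pi_x'=r_x'-r_x$. It is supported on $S$, so $\cE(r_x,v_x)=\cE'(r_x',v_x)=0$. Therefore
\begin{equation}\label{e-harm}
\cE'(v_x,v_x)=-\cE'(r_x,v_x)=\cE(r_x,v_x)-\cE'(r_x,v_x)\le2\varepsilon .
\end{equation}

\emph{The extension.} By \eqref{e-green}, Lemma \ref{l-matrix} applies to $A,A'$ with $\eta=2\varepsilon$. Place the resulting vectors $a_x,b_x$ in $\ell^2$, orthogonally to all $\phi(s)$ and $\psi(s)$ with $s\in S$. For $x\in U$ define
\[ \phi(x)=\sum_s\pi_x(s)\phi(s)+a_x,\qquad\psi(x)=\sum_s\pi'_x(s)\psi(s)+b_x . \]
Every vector $u$ on $V$ of sum zero can be written as $u=u^0+\sum_{x\in U}u_xr_x$, where $u^0$ has sum zero and is supported on $S$. By orthogonality, \eqref{e-energy} and \eqref{e-rep},
\[ \Big\|\sum_{x\in V}u_x\phi(x)\Big\|^2=\Big\|\sum_su^0_s\phi(s)\Big\|^2+\Big\|\sum_{x\in U}u_xa_x\Big\|^2=\cE(u^0,u^0)+\sum_{x,z\in U}u_xu_zA_{xz}=\cE(u,u). \]
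So $\phi$ realizes $Z$, and similarly $\psi$ realizes $Z'$. For $x\in U$,
\[ \phi(x)-\psi(x)=\sum_s\pi_x(s)\big(\phi(s)-\psi(s)\big)+\sum_sv_x(s)\psi(s)+(a_x-b_x). \]
The first term has norm at most $\delta$. The other two are orthogonal. By \eqref{e-harm} and Lemma \ref{l-matrix}, their squared norms add up to at most $2\varepsilon+2\varepsilon(6+4\ln M)=\gamma\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-point}]
For $y\in Y$ let $\nu(y)$ be a $d$-nearest vertex of $X$, and put $h_y=d(\nu(y),y)>0$. Form $\widehat X$ by attaching to $\nu(y)$, for each $y$, a new leaf $\hat y$ with conductance $1/h_y$. Let $Z$ be the Kron reduction of $\widehat X$ to these leaves, regarded as a graph on the vertex set of $Y$. For $y\ne y'$ we have
\[ R_Z(y,y')=h_y+R_X(\nu(y),\nu(y'))+h_{y'}. \]
The triangle inequality for $d$ then gives
\[ |R_Z(y,y')-R_Y(y,y')|\le2(h_y+h_{y'}). \]

Let $h_*=\min_yh_y$, attained at $y_*$. Put $S_{-1}=\{y_*\}$, and $S_j=\{y:h_y\le4^jh_*\}$ for $j\ge0$. Start with $\phi(\hat y_*)=\psi(y_*)=0$. For $j=0,1,\dots$ until $S_j=Y$, apply Lemma \ref{l-ext} to $Z|_{S_j}$ and $Y|_{S_j}$, with $S=S_{j-1}$ and $\varepsilon=4^{j+1}h_*$. This produces realizations of $Z$ and $Y$ such that, for $y\in S_j$,
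\[ \|\phi(\hat y)-\psi(y)\|\le\sum_{i=0}^j2^{i+1}\sqrt{\gamma h_*}\le2^{j+2}\sqrt{\gamma h_*}. \]
The least $j\ge0$ with $y\in S_j$ satisfies $4^jh_*\le4h_y$. Hence $\|\phi(\hat y)-\psi(y)\|\le8\sqrt{\gamma h_y}$ for every $y$.

Extend $\phi$ to a realization of $\widehat X$. Its restriction to $X$ realizes $X$. For all $x\in X$ and $y\in Y$ we have $h_y\le d(x,y)$, and so
\[ \|\phi(x)-\phi(\hat y)\|^2=R_X(x,\nu(y))+h_y\le d(x,y)+2h_y\le3d(x,y). \]
Thus $\|\phi(x)-\psi(y)\|^2\le(\sqrt3+8\sqrt\gamma)^2d(x,y)$. Since $\gamma\ge14$, the factor is at most $73\gamma\le1500\ln(2M)$.
\end{proof}

\subsection{Forests and sketches}

\begin{proof}[Proof of Lemma \ref{l-forest}]
Write $L=L_X$ and $m=m_X$. For $q>0$ put $z(q)=\det(L+q\mm)$ and $\Pi=q(L+q\mm)^{-1}\mm$. The matrix-forest theorem states that
\begin{equation}\label{e-mf}
z(q)=\sum_Fw(F)q^{|F|},\qquad z(q)\,\Pi_{xy}=\sum_{F:\,\rho_F(x)=y}w(F)q^{|F|}.
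\end{equation}
This is the all minors matrix-tree theorem \cite{Chaiken}, applied to $X$ with one extra vertex joined to each $x$ by conductance $q\,m(x)$.

The matrix $\mm\Pi$ is symmetric with row sums $m(x)$. The operator $\Pi$ acts by $q\sigma_i/(1+q\sigma_i)$ on the $\sigma_i$-eigenspace of the operator $K=G\mm$ in \eqref{e-K}. Since $R_X(x,y)=G_{xx}+G_{yy}-2G_{xy}$, we get
\[ \sum_{x,y}m(x)\Pi_{xy}R_X(x,y)=2\tr K-2\tr(\Pi K)=2\sum_i\frac{\sigma_i}{1+q\sigma_i}=\frac{2f'(q)}{f(q)}, \]
where $f(q)=\prod_i(1+q\sigma_i)=\sum_js_jq^j$. Also $z(q)=\kappa qf(q)$, for some $\kappa>0$ independent of $q$. So \eqref{e-mf} gives
\[ \sum_Fw(F)q^{|F|}=\kappa qf(q),\qquad\sum_Fw(F)W(F)q^{|F|}=2\kappa qf'(q). \]
The coefficients of $q^n$ are $\kappa s_{n-1}$ and $2\kappa ns_n$, which proves the formula for $\mathbb E\,W(F)$.

Every set of $n$ positive integers contains at least $n-k+1$ that are $\ge k$. So each monomial of $s_n$ occurs at least $n-k+1$ times in the expansion of $\tau_ks_{n-1}$, which proves the inequality. For the last claim take $n=2k-1$ if this is at most $N$, and otherwise let every vertex be a root.
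\end{proof}

\begin{proof}[Proof of Theorem \ref{t-sketch}]
The lower bound follows from \eqref{e-spec}, because $\sigma_i(Y)=0$ for $i\ge M$. For the upper bound we may assume $M\le N$. By Lemma \ref{l-glue}(b), the sketch associated with $F$ has $\Delta^2\le W(F)$. Now apply Lemma \ref{l-forest} with $n=M$.

For equal masses, take $F$ with $|F|\le2k-1$ and $W(F)\le4\tau_k(X)$. Round the mass received by each root down to a multiple of $1/M$, and send the remainder, which is less than $2k/M$, to one root. This raises the transport cost by at most $\frac{2k}M\max R_X$. To each root that now has mass $j/M$, attach $j$ leaves of resistance $\eta$. Let $Y$ be the Kron reduction to these $M$ leaves, with uniform masses. Apply Lemma \ref{l-glue}(b) and let $\eta\to0$.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem \ref{t-main}]
\emph{Inequality \eqref{e-low}.} Fix a plan $P$ and centered realizations $\phi,\psi$. For a pair $(x,y)$ put $u=\phi(x)-\psi(y)$ and $v=\phi(x)+\psi(y)$, and define $u',v'$ from $(x',y')$ likewise. Then
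\[ |R_X(x,x')-R_Y(y,y')|=|\langle u-u',v-v'\rangle|\le(\|u\|+\|u'\|)(\|v\|+\|v'\|). \]
For $t>0$, apply $ab\le\frac12(ta^2+b^2/t)$ to each of the four products. This shows that $h=t\|u\|^2+\|v\|^2/t$ satisfies the hypothesis of Lemma \ref{l-glue}(a) on $X\times Y$. Taking the infimum over $t$ gives
\[ D(X,Y)\le2\Big(\sum P\|u\|^2\Big)^{1/2}\Big(\sum P\|v\|^2\Big)^{1/2}. \]
By \eqref{e-var} and Minkowski's inequality, the last factor is at most $\sqrt{\tau_1(X)}+\sqrt{\tau_1(Y)}$. Now take the infimum over $P,\phi,\psi$.

\emph{Inequality \eqref{e-up}.} By symmetry we may assume $M\le N$. Sum the bound of Theorem \ref{t-point} against a plan, and take the infimum over plans and admissible metrics.

\emph{Inequality \eqref{e-tail}.} Fix an admissible $d$ and a plan $P$, and let $\theta=\sum P\,d$. Take a forest $F$ with $|F|\le2k-1$ and $W(F)\le4\tau_k(X)$. For each tree $T$ of $F$, draw $(x_T,y_T)$ from $P$ conditioned on $x\in T$. Then
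\begin{equation}\label{e-means}
\mathbb E\sum_Tm_X(T)\,d(x_T,y_T)=\theta,\qquad\mathbb E\sum_T\sum_{x\in T}m_X(x)R_X(x,x_T)\le2W(F).
\end{equation}
The second bound follows from the triangle inequality through the root of $T$.

For each outcome, apply Theorem \ref{t-point} to $X$ and the Kron reduction of $Y$ to the set of all $y_T$, and then extend $\psi$ to $Y$. We get $\|\phi(x_T)-\psi(y_T)\|^2\le\Lambda d(x_T,y_T)$ with $\Lambda=1500\ln(4k)$. For $x\in T$ and $y\in Y$, it follows that
\begin{align*}
\|\phi(x)-\psi(y)\|^2&\le3\big(R_X(x,x_T)+\Lambda d(x_T,y_T)+R_Y(y_T,y)\big)\\
&\le3\big(2R_X(x,x_T)+(\Lambda+1)d(x_T,y_T)+d(x,y)\big).
\end{align*}
Summing against $P$ bounds $\Delta(X,Y)^2$ for every outcome. Taking expectations and using \eqref{e-means}, we obtain
\[ \Delta(X,Y)^2\le12W(F)+3(\Lambda+2)\theta\le48\tau_k(X)+10^4\ln(2k)\,\theta . \]
Take the infimum over $d$ and $P$. The sharpness claims follow from \S\ref{s-ex} and the proof of Lemma \ref{l-trees} below.
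\end{proof}

\begin{proof}[Proof of Corollary \ref{c-cauchy}]
By \eqref{e-var}, $\sqrt{\tau_1(X)}$ is the $\Delta$-distance from $X$ to the one-vertex graph. It is therefore bounded along a $\Delta$-Cauchy sequence, which is then $D$-Cauchy by \eqref{e-low}.

For the converse, we first show that $\tau_M(X)\le2D(X,Y)$ when $|Y|=M$. Given $d$ and $P$, let $\nu(y)$ be a $d$-nearest vertex of $X$ to $y$, so that $R_X(x,\nu(y))\le2d(x,y)$. Give $X'=X|_{\nu(Y)}$ the masses $\nu_\#m_Y$. By \eqref{e-spec} and Lemma \ref{l-glue}(b), $\tau_M(X)\le\Delta(X,X')^2\le2\sum P\,d$, as claimed.

Now let $(X_n)$ be $D$-Cauchy and let $\varepsilon>0$. Choose $n_0$ with $D(X_n,X_{n_0})\le\varepsilon$ for $n\ge n_0$, and put $k=|X_{n_0}|$. Then $\tau_k(X_n)\le2\varepsilon$ for $n\ge n_0$. So \eqref{e-tail} gives $\limsup_{n,n'\to\infty}\Delta(X_n,X_{n'})^2\le96\varepsilon$, and $(X_n)$ is $\Delta$-Cauchy.

Two Cauchy sequences are equivalent exactly when their interleaving is Cauchy. This gives the remaining claims.
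\end{proof}

\subsection{The extremal trees}

\begin{proof}[Proof of Lemma \ref{l-trees}]
Let $X$ be the complete binary tree of depth $2n$. Let $Y$ be the complete $4$-ary tree of depth $n$, with every edge subdivided once. They have $2\cdot4^n-1$ and $1+\frac83(4^n-1)$ vertices. Each is realized by sending a vertex to the indicator vector of the edges between it and the root. These vectors have squared norm at most $2n$, so $\tau_1\le2n$.

\emph{Passing to the leaves.} Let $X^\circ,Y^\circ$ be the Kron reductions to the leaves, with uniform masses. In either tree, at most $2^{1-i}4^n$ vertices lie at height $i$ above the leaves. Sending each vertex to a uniformly random leaf below it therefore gives a plan of cost at most $\sum_ii\,2^{1-i}=4$. By Lemma \ref{l-glue}(b),
\begin{equation}\label{e-leaves}
D(X,X^\circ),\ D(Y,Y^\circ)\le4,\qquad\Delta(X,X^\circ),\ \Delta(Y,Y^\circ)\le2 .
\end{equation}

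\emph{Resistances.} Identify both leaf sets with $\{0,1\}^{2n}$, reading the bits in pairs for $Y$. Suppose two leaves have a longest common prefix of length $p$. Their inner products in the two realizations are $p$ and $2\lfloor p/2\rfloor$. Their resistances are $4n-2p$ and $4n-4\lfloor p/2\rfloor$, which differ by at most $2$. Lemma \ref{l-glue}(a), with $h=1$ on the diagonal, gives $D(X^\circ,Y^\circ)\le1$. With \eqref{e-leaves}, we get $D(X,Y)\le9$.

\emph{Spectra.} Let $E_j$ be conditional expectation given the first $j$ bits. As integral operators for the uniform measure, the two Gram kernels are
\[ \sum_{j=1}^{2n}2^{-j}E_j\qquad\text{and}\qquad\sum_{2\le j\le2n,\ j\text{ even}}2^{1-j}E_j . \]
Constants are eigenvectors of both, so centering only replaces their eigenvalue by $0$. For $1\le i\le2n$, the range of $E_i-E_{i-1}$ has dimension $2^{i-1}$, and the two operators act on it by
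\[ \alpha_i=\sum_{j=i}^{2n}2^{-j}\qquad\text{and}\qquad\beta_i=\sum_{i\le j\le2n,\ j\text{ even}}2^{1-j}. \]
Both sequences are nonincreasing, so \eqref{e-spec} pairs $\alpha_i$ with $\beta_i$. For odd $i$ we have $\alpha_i=\frac32\beta_i$ and $\beta_i\ge2^{-i}$. Hence
\[ \Delta(X^\circ,Y^\circ)^2\ge\sum_{i\text{ odd}}2^{i-1}\big(\sqrt{3/2}-1\big)^2\beta_i\ge\frac n2\big(\sqrt{3/2}-1\big)^2\ge\frac n{40}. \]
The triangle inequality and \eqref{e-leaves} now give $\Delta(X,Y)\ge\sqrt{n/40}-4$.
\end{proof}

\end{document}
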